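# Decentralized Online Classification with Unsupervised Learners: Minimax Regret under Common Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed stream mining, learners classify their data with their own classification functions or, at a cost, with those of other learners. Some learners rarely or never receive a label. Tekin and van der Schaar obtain the regret exponent $(2\alpha+d)/(3\alpha+d)$ for such systems, where accuracies are $\alpha$-Hölder in a $d$-dimensional context. We determine how far this can be improved when the learners see a common context sequence and may share sample means. We assume that the smoothness, label probabilities and costs are known, and that the costs are bounded away from one. For every such system and horizon, we give the minimax individual regret up to factors logarithmic in the number of functions and an additive $\log T$. For a fixed system with at least one supervised learner, the bounds match up to constants and only two exponents occur. If the cost vector of every unsupervised learner lies in the tropical convex hull of those of the supervised learners, the exponent improves to $(\alpha+d)/(2\alpha+d)$. Otherwise the original exponent is optimal, even for a centralized controller.

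## I. Introduction

Network security, surveillance and health monitoring systems classify data gathered at many sites. The sites differ in their classification functions, in what they pay to reach each other, and in how often they learn the truth. A site with a human analyst may see most of its labels, while a remote sensor sees none.

Tekin and van der Schaar [1] model such a system as a cooperative contextual bandit. Their algorithm CoS has regret $\tilde O(MF_{\max}T^{(2\alpha+d)/(3\alpha+d)})$ for $M$ learners with at most $F_{\max}$ functions each. When labels arrive with probability $p_r$, the bound is multiplied by $1/p_r$. They also argue that an *unsupervised* learner, which never receives a label, keeps the original bound if its contexts are aligned with those of the others.

A single supervised learner can achieve the smaller exponent $(\alpha+d)/(2\alpha+d)$. One might therefore attribute the whole difference to the separate training and exploration phases of CoS. We show that the answer depends on the costs. An unsupervised learner needs others to test the functions among which it is undecided, and those functions may be expensive for every learner that can test them.

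Our results assume common contexts, known smoothness and label probabilities, and known costs bounded away from one.

- For every system with $K\ge2$ functions and at least one supervised learner, a load-balancing program defines a precision $\epsilon_T$. Every algorithm has worst-case individual regret $\Omega(T\epsilon_T/\log K)$, and one achieves $O(T\epsilon_T\log K+\log T)$. The constants do not depend on the number of learners or the label probabilities, and depend on the costs only through their upper limit (Theorems 1 and 2).
- For fixed system size and label probabilities, the minimax regret is of exact order
$$T^{\frac{\alpha+d}{2\alpha+d}}+\delta^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}},$$
where $\delta$ measures how far the cost vectors lie from the tropical convex hull of the supervised ones (Theorem 3). If costs are path lengths and every learner owns a function, a single unsupervised learner makes $\delta$ positive (Corollary 1).
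- For a fixed system with $\delta>0$, we find the tradeoff between the regrets of the supervised and unsupervised learners, up to constants (Theorem 4).

The lower bounds allow unlimited communication. The upper bounds use more shared information than CoS: a caller selects a function by its index, and owners broadcast sample means.

Section II reviews earlier work, and Section III sets up the problem. Sections IV and V prove the lower and upper bounds. Section VI applies them to settings considered in [1], and Section VII concludes.

## II. Related Work

The single-learner rate for smooth contextual bandits is well understood [3]–[5]. From this literature and from [1], we take adaptive partitions and lower bounds built on a grid of contexts. The companion paper [2] of [1] asks for lower bounds in the cooperative model.

The closest work is by Blanchard and Goyal [6]. Their agents have overlapping arm sets, all observe their rewards, and have no contexts. Their algorithm schedules the arms in contention by a linear program and is minimax optimal within a factor $\log^2T$. Program (3) below is essentially theirs, with label probabilities inserted.

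Their criterion is the expectation of the largest regret, and their instance-wise lower bound changes a single arm. The criterion of [1] is the expected regret of each learner. We must therefore make one fixed learner err at a constant fraction of all contexts, while preserving every other learner's exploration costs. The prior in Lemma 2 does this. Lemma 1 reduces the worst case to exact ties, which gives a one-equation formula for the rate with no regularity condition.

Jung, Kannan and Lutz [7] show that a free rider in linear bandits can have bounded regret when its context is a small linear combination of those of other agents. Wang et al. [8] study the free exploration created by known agent-specific rewards. Both give gap-dependent bounds for agents that observe rewards.

Regret of order $T^{2/3}$ caused by costly information is familiar from paid observations [9] and from partial monitoring without local observability [10]. Our tropical condition plays the role of local observability, and its membership test is due to Develin and Sturmfels [11]. The exponent in Theorem 4 also appears in a tradeoff between regret and confidence interval length [12]. Table I summarizes the main differences.

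| | [1], [2] | [6] | This work |
|---|---|---|---|
| Contexts | Hölder | none | Hölder, common |
| Heterogeneity | costs | arm sets | costs, label probabilities |
| Unsupervised learners | yes, in [1] | no | yes |
| Ratio of upper to lower bound | no lower bound | $\log^2T$ | $\log^2K$ (and additive $\log T$) |

*Table I. Comparison with the closest work.*

## III. Problem Formulation

There are $M$ learners and a set $\mathcal F$ of $K\ge2$ binary classification functions. Learner $j$ owns the subset $\mathcal F_j$. Learner $i$ pays a known cost $c^i_k\in[0,\bar c]$ to use function $k$, where $\bar c<1$. In the notation of [1], $c^i_k=d^i_k$ for $k\in\mathcal F_i$, and $c^i_k=d^i_j$ for $k\in\mathcal F_j$ with $j\ne i$.

Each slot $t=1,\dots,T$ proceeds as follows.

1. Every learner receives its own data item. All items have the same context $x(t)\in[0,1]^d$.
2. Learner $i$ selects one function $k_i(t)$ and sees its prediction, which is correct with probability $\pi_{k_i(t)}(x(t))$.
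3. Learner $i$ receives the label with a known probability $p_i$.

Given the selections, all correctness and revelation events are independent. As in [1], an algorithm works from contexts, predictions and labels, and does not inspect the data. The context sequence is arbitrary but fixed in advance. Common contexts are the *best-case correlation* of [1, Definition 1].

Let $\mathcal S=\{i:p_i>0\}$ be the set of *supervised* learners. We assume that it is nonempty.

**Assumption 1.** For known $L>0$ and $\alpha\in(0,1]$, we have $|\pi_k(x)-\pi_k(x')|\le L\|x-x'\|^\alpha$ for all $k,x,x'$.

We write $\beta=d/\alpha\ge1$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha,d,L,\bar c$.

### A. The Benchmark and the Regret

For $v\in\mathbb R^K$, define
$$V^i(v)=\max_l\,(v_l-c^i_l),\qquad g^i_k(v)=V^i(v)-(v_k-c^i_k).$$
Function $k$ is *optimal* for learner $i$ at $v$ if its gap $g^i_k(v)$ is zero. Adding a constant to all coordinates of $v$ leaves the gaps unchanged. They also satisfy
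$$|g^i_k(v)-g^i_k(v')|\le2\|v-v'\|_\infty, \tag{1}$$
$$g^i_k(v)\le g^u_k(v)+g^i_k(c^u). \tag{2}$$
To see (2), write $v-c^i=(v-c^u)+(c^u-c^i)$ and bound the maximum of the sum by the sum of the maxima.

The regret of learner $i$, as defined in [1], is
$$R_i(T)=E\sum_{t=1}^T g^i_{k_i(t)}\big(\pi(x(t))\big).$$
An *environment* specifies the contexts, the label distribution, and accuracies satisfying Assumption 1. We study
$$R^*(T)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \max_i R_i(T),$$
where an algorithm may pool all past observations.

### B. The Load of Labeling

For $A\subseteq\mathcal F$ and $\eta>0$, let
$$\lambda(A,v,\eta)=\min_{z\ge0}\Big\{\max_i\sum_{k\in A}\big(g^i_k(v)+\eta\big)z^i_k\ :\ \sum_ip_iz^i_k\ge1\ \text{ for all }k\in A\Big\}. \tag{3}$$
Here $z^i_k$ is how often learner $i$ uses $k$, and the task is to collect one expected label for each function in $A$. Each use is charged its gap, plus $\eta$ for the slot it occupies. The value is monotone and subadditive in $A$.

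Let $A(v,r)$ be the set of functions $k$ for which some learner $u$ and some $l\ne k$ satisfy $g^u_k(v)\le r$ and $g^u_l(v)\le r$. Thus $A(v,0)$ contains the functions that are tied for best for some learner.

**Definition 1.** The *load* of the system is
$$\Lambda(\eta)=\sup_{v\in\mathbb R^K}\lambda\big(A(v,0),v,\eta\big).$$
Its *precision* at horizon $T$ is $\epsilon_T=\min\{1,\Phi^{-1}(T)\}$, where
$$\Phi(\eta)=\eta^{-\beta}\big(1+\Lambda(\eta)/\eta^3\big).$$

The load is finite by (2). It is positive because all functions are tied at $v=c^1$. From (3),
$$\Lambda(\eta)\text{ is nondecreasing},\qquad \Lambda(\eta)/\eta\text{ is nonincreasing}. \tag{4}$$
Hence $\Phi$ is continuous and strictly decreasing from $\infty$ to $0$. We have $T\le\Phi(\epsilon_T)$, with equality if $\epsilon_T<1$. Also $\epsilon_T\ge1/T$.

Although $\Lambda$ involves only exact ties, it also controls near ties. Say that $B\subseteq\mathcal F$ is *anchored at $v$ by a set $U$ of learners* if

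- every $u\in U$ has an optimal function outside $B$, and
- every $k\in B$ is optimal for some $u\in U$.

An anchored set is contained in $A(v,0)$, and its subsets are anchored.

**Lemma 1.** *For $r\ge0$, the set $A(v,r)$ is a union of at most three sets, each anchored at some $v'$ with $\|v'-v\|_\infty\le r$. Consequently,*
$$\lambda\big(A(v,r),v,\eta\big)\le3(1+2r/\eta)\Lambda(\eta).$$

*Proof.* For each $k\in A(v,r)$, choose a learner $u(k)$ and a function $l(k)\ne k$ that witness membership. Consider the graph on $\mathcal F$ with edges $\{k,l(k)\}$. Each subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable.

Let $B$ be a nonempty intersection of a color class with $A(v,r)$, and let $U=\{u(k):k\in B\}$. For $u\in U$, put $W^u=\max_{l\notin B}(v_l-c^u_l)$. Since $l(k)\notin B$ for $k\in B$,
$$V^u(v)-r\le W^u\le V^u(v).$$
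Let $v'$ agree with $v$ outside $B$, and set
$$v'_k=\min_{u\in U}\,(W^u+c^u_k),\qquad k\in B.$$
Every term in this minimum is at least $v_k-r$, and the term $u(k)$ is at most $v_k+r$. Thus $\|v'-v\|_\infty\le r$.

For $u\in U$, we have $V^u(v')=W^u$, which is attained outside $B$. Each $k\in B$ is optimal at $v'$ for a learner attaining its minimum. So $B$ is anchored at $v'$.

Finally, (1) gives $g^i_k(v)+\eta\le(1+2r/\eta)(g^i_k(v')+\eta)$. Hence $\lambda(B,v,\eta)\le(1+2r/\eta)\Lambda(\eta)$, and subadditivity completes the proof. ∎

## IV. A Lower Bound on the Regret

**Theorem 1.** *For every system in Section III and every $T\ge1$,*
$$R^*(T)\gtrsim\frac{T\epsilon_T}{\log K}.$$

We perturb a tied accuracy vector independently at many contexts. If too few functions are raised, a given learner rarely has anything to discover. If too many are raised, it can find a good function without testing most of them. The right frequency differs across learners, and their ties overlap. We choose the frequencies by a proportional fairness program [13], whose multipliers identify a learner that must suffer.

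Put
$$H=\lceil\log_2K\rceil+2,\qquad\kappa=(1-\bar c)/4,\qquad C_0=\kappa(L/2)^\beta/256.$$

**Lemma 2.** *Let $B$ be anchored at $v$ by $U$. Let $y$ be a positive probability vector on $B$, and let $0<\theta\le\kappa/H$. There is a prior on environments with the following property. For every algorithm, with prior-averaged regrets $\bar R_i$, there are numbers $n^i_k\ge0$ such that:*

*(a) For every learner $i$,*
$$\sum_{k\in B}n^i_k\le2T,\qquad\sum_{k\in B}g^i_k(v)\,n^i_k\le2\bar R_i.$$

*(b) Put $N_k=\sum_ip_in^i_k$. If*
$$T\le C_0(H\theta)^{-\beta}\quad\text{or}\quad\sum_{k\in B}y_kN_k\le C_0(H\theta)^{-2-\beta},$$
*then $\bar R_u\ge\theta T/64$ for some $u\in U$.*

*Proof.* **Step 1: normalization.** Raise every coordinate of $v$ below $\max_lv_l-\bar c$ to that value. Since $V^i(v)\ge\max_lv_l-\bar c$, this changes no $V^i(v)$ and no coordinate that was optimal for any learner. Now shift $v$ into $[2\kappa,1-2\kappa]^K$. The set $B$ remains anchored by $U$, and the gaps of its members are unchanged.

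**Step 2: frequencies.** Let $\gamma_{uk}=\lfloor g^u_k(v)/\theta\rfloor$. Choose $q>0$ to maximize $\sum_{k\in B}y_k\log q_k$ subject to
$$\sum_{k\in B}2^{-\gamma_{uk}}q_k\le\tfrac12,\qquad u\in U.$$
Every $k\in B$ has $\gamma_{uk}=0$ for some $u\in U$. Hence $q_k\le1/2$, and the maximum is attained.

Put $a_{uk}=2^{-\gamma_{uk}}q_k$. The Karush–Kuhn–Tucker conditions give multipliers $\mu_u\ge0$ such that
$$y_k=\sum_{u\in U}\mu_ua_{uk},\qquad\sum_{k\in B}a_{uk}=\tfrac12\ \text{ whenever }\mu_u>0. \tag{5}$$
Summing over $k$ shows that $\sum_u\mu_u=2$.

**Step 3: the prior.** Take a grid $x_1,\dots,x_J$ in $[0,1]^d$ with spacing $(2H\theta/L)^{1/\alpha}$ and $J\ge(L/(2H\theta))^\beta$ points. The contexts cycle through the grid.

Independently for each $j$ and each $k\in B$, draw $\xi_{jk}$ with
$$P(\xi_{jk}=r)=q_k2^{-r},\qquad r=1,\dots,H.$$
With the remaining probability, which is at least $1/2$, let $\xi_{jk}=-1$. Set
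$$\pi_k(x_j)=v_k+\theta\xi_{jk}\quad(k\in B),\qquad \pi_k(x_j)=v_k\quad(k\notin B).$$
These values lie in $[\kappa,1-\kappa]$. For a fixed $k$, they differ by at most $2H\theta$. Therefore
$$\pi_k(x)=\min\Big\{1,\ \min_j\big(\pi_k(x_j)+L\|x-x_j\|^\alpha\big)\Big\}$$
extends them and satisfies Assumption 1.

Labels are fair coins, independent of whether the prediction is correct. A prediction alone is then a fair coin. Together with its label, it reveals only the correctness bit.

**Step 4: part (a).** Let $n^i_{jk}$ be the expected number of times learner $i$ uses $k$ at $x_j$, conditional on $\xi_{jk}=-1$. Put $n^i_k=\sum_jn^i_{jk}$ and $N_{jk}=\sum_ip_in^i_{jk}$.

When $\xi_{jk}=-1$, function $k$ is lowered by $\theta$ and no function is lowered by more. Its gap for learner $i$ is then at least $g^i_k(v)$. Since $P(\xi_{jk}=-1)\ge1/2$, both inequalities in (a) follow.

**Step 5: part (b).** By (5), some $u\in U$ satisfies
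$$\sum_ka_{uk}=\tfrac12,\qquad\sum_ka_{uk}N_k\le\tfrac12\sum_ky_kN_k. \tag{6}$$
Fix this learner and omit its index from $a$ and $\gamma$. Let $B'=\{k\in B:\gamma_k\le H-2\}$. The functions in $B\setminus B'$ contribute at most $K2^{-H}\le1/4$ to the first sum in (6). Hence $\sum_{k\in B'}a_k\ge1/4$.

Fix a slot $t$ with context $x_j$. For $k\in B'$, let
$$O_k=\{\xi_{jl}\le\gamma_l\text{ for all }l\in B\setminus\{k\}\}.$$
This event is independent of $\xi_{jk}$. Since $P(\xi_{jl}>\gamma_l)\le a_l$, it has probability at least $1/2$. On $O_k$, the best net reward available to $u$ among functions other than $k$ is exactly $V^u(v)$, attained outside $B$. Thus $u$ loses at least $\theta$ on each of the events
$$E_k^-=O_k\cap\{\xi_{jk}=-1,\ k_u(t)=k\},$$
$$E_k^+=O_k\cap\{\xi_{jk}=\gamma_k+2,\ k_u(t)\ne k\}.$$
These events are pairwise disjoint. Indeed, the events $E_k^-$ prescribe different selections, while $E_k^+$ is disjoint from $E_k^-$ and from every $O_l$ with $l\ne k$.

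Consider the joint law of all the other $\xi$ variables, the history before slot $t$, and $k_u(t)$. Denote it by $P^-$ given $\xi_{jk}=-1$, and by $P^+$ given $\xi_{jk}=\gamma_k+2$. Only labeled uses of $k$ at $x_j$ distinguish these laws. Each contributes divergence at most
$$\frac{(2H\theta)^2}{\kappa(1-\kappa)}\le\frac{8H^2\theta^2}{\kappa}.$$
The chain rule gives
$$\mathrm{KL}_k:=\mathrm{KL}(P^-\|P^+)\le8H^2\theta^2N_{jk}/\kappa.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}_k/2}\le1/8+\mathrm{KL}_k$. Both values of $\xi_{jk}$ have probability at least $a_k/4$, so
$$\begin{aligned}P(E_k^-)+P(E_k^+)&\ge\frac{a_k}{4}\Big(P^-(O_k,\,k_u(t)=k)+P^+(O_k,\,k_u(t)\ne k)\Big)\\&\ge\frac{a_k}{4}\Big(\frac38-\mathrm{KL}_k\Big).\end{aligned}$$
The expected loss of $u$ in slot $t$ is therefore at least
$$\frac\theta4\Big(\frac3{32}-\sum_{k\in B'}a_k\mathrm{KL}_k\Big).$$

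If $T\le J$, no context repeats. Then every $\mathrm{KL}_k$ is zero and the claim follows. This covers the first condition in (b).

If $T>J$, each grid point occurs at most $2T/J$ times. Summing over slots and using (6) gives
$$\bar R_u\ge\frac{\theta T}{4}\Big(\frac3{32}-\frac{8H^2\theta^2}{\kappa J}\sum_ky_kN_k\Big).$$
Under the second condition in (b), the subtracted term is at most $1/32$. ∎

*Proof of Theorem 1.* Write $\epsilon=\epsilon_T$, and set $\theta=C_1\epsilon/H$ with $C_1=\min\{\kappa,C_0/32\}$. By Definition 1 and Lemma 1 with $r=0$, there is a set $B$ anchored at some $v$ such that
$$\lambda:=\lambda(B,v,\theta)\ge\Lambda(\theta)/4.$$
Linear programming duality for (3) gives probability vectors $w$ on the learners and $y$ on $B$ with
$$\lambda\,p_iy_k\le w_i\big(g^i_k(v)+\theta\big)\qquad\text{for all }i\text{ and all }k\in B.$$
Discard any $k$ with $y_k=0$, and apply Lemma 2.

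Suppose that $\bar R_i<\theta T/64$ for every $i$. Part (a) gives
$$\lambda\sum_ky_kN_k\le\sum_iw_i\sum_k\big(g^i_k(v)+\theta\big)n^i_k\le4\theta T.$$
By (4),
$$\sum_ky_kN_k\le16T\theta/\Lambda(\theta)\le16T\epsilon/\Lambda(\epsilon).$$
Since $T\le\Phi(\epsilon)$, either $T\le2\epsilon^{-\beta}$ or $T\epsilon/\Lambda(\epsilon)\le2\epsilon^{-2-\beta}$. As $H\theta=C_1\epsilon$, one of the conditions in part (b) holds. This is a contradiction, so $R^*(T)\ge\theta T/64$. ∎

## V. A Distributed Algorithm That Nearly Attains the Bound

Our algorithm, *Balanced Labeling*, refines a partition of the context space and solves (3) once per hypercube.

Let $b=\lceil2^{1/\alpha}\rceil$. A level-$\ell$ hypercube has side $b^{-\ell}$. Put
$$\eta_\ell=\eta_0b^{-\alpha\ell},\qquad\eta_0=\max\{1,\,2b^\alpha Ld^{\alpha/2}\}.$$
Then $\eta_{\ell+1}\le\eta_\ell/2$, and each $\pi_k$ varies by at most $\eta_{\ell+1}/2$ on a level-$\ell$ hypercube. Let $\ell^*$ be the first level with $\eta_\ell\le\epsilon_T$, and write $\eta_*=\eta_{\ell^*}$. For $\ell<\ell^*$, define
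$$h_\ell=\log(K\eta_\ell^2/\eta_*^2)\ge1,\qquad D_\ell=8h_\ell/\eta_{\ell+1}^2.$$

> **Balanced Labeling.** Each active hypercube holds an estimate $v\in\mathbb R^K$. Initially $[0,1]^d$ is active with $v=0$. To *exploit*, a learner selects a function optimal for it at $v$. At level $\ell^*$, learners always exploit. A hypercube of level $\ell<\ell^*$ operates as follows.
>
> 1. Set $A=A(v,10\eta_\ell)$ and $\lambda=\lambda(A,v,\eta_\ell)$. Let $z$ solve (3).
> 2. Use the next $1+\lfloor D_\ell\lambda/\eta_\ell\rfloor$ slots whose context lies in the hypercube. In each slot, independently, learner $i$ explores $k\in A$ with probability $\eta_\ell z^i_k/\lambda$. With the remaining probability it exploits.
> 3. For $k\in A$, let $\bar r_k$ be the fraction of correct predictions among its labeled explorations, or $0$ if there were none. Replace $v_k$ by the point of $[v_k-\eta_\ell,v_k+\eta_\ell]$ nearest to $\bar r_k$.
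> 4. Replace the hypercube by its $b^d$ children, each holding the updated $v$.

By (3), each learner's exploration probabilities sum to at most one, and its expected gap at $v$ is at most $\eta_\ell$. Callers return the labels of explorations to the owners, who broadcast the values $\bar r_k$ at each split. All learners can therefore maintain the same partition and estimates.

**Theorem 2.** *For every system and environment in Section III, Balanced Labeling gives every learner*
$$R_i(T)\lesssim T\epsilon_T\log K+\log T.$$

Fix a slot with context $x$, whose active hypercube has level $m$. Let $v^0,\dots,v^m$ be the estimates with which that hypercube and its ancestors were activated, indexed by level. For $\ell<m$, let $A_\ell$ and $\bar r^\ell_k$ be the corresponding sets and sample means. Define
$$\zeta=\max_{\ell<m,\ k\in A_\ell}\big(|\bar r^\ell_k-\pi_k(x)|-\eta_{\ell+1}\big)_+,$$
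with an empty maximum equal to zero. The next lemma holds on every sample path, which lets us avoid a union bound over time.

**Lemma 3.** *For all $i$ and $k$,*
$$g^i_k(\pi(x))\le2g^i_k(v^m)+6\eta_m+2\zeta.$$

*Proof.* Step 3 of the algorithm gives $\|v^{\ell+1}-v^\ell\|_\infty\le\eta_\ell$, and hence $\|v^m-v^\ell\|_\infty\le2\eta_\ell$. Since $10\eta_{\ell+1}+2\eta_\ell\le10\eta_\ell$, inequality (1) shows that the sets $A_\ell$ are decreasing. Put $A_{-1}=\mathcal F$. We claim that
$$|v^\ell_k-\pi_k(x)|\le\eta_\ell+\zeta\qquad\text{for }\ell\le m,\ k\in A_{\ell-1}. \tag{7}$$

This holds at level $0$ because $\eta_0\ge1$. Suppose it holds at level $\ell<m$, and let $k\in A_\ell\subseteq A_{\ell-1}$. The interval in Step 3 contains a point within $\zeta$ of $\pi_k(x)$. The new estimate lies between that point and $\bar r^\ell_k$. Both are within $\eta_{\ell+1}+\zeta$ of $\pi_k(x)$, which proves (7).

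Now let $l$ be optimal for $i$ at $\pi(x)$. We may assume $l\ne k$. Put $G=g^i_k(v^m)+g^i_l(v^m)$. Let $j$ be the first level at which $6\eta_j<G$ or $j=m$. Then $6\eta_j\le G+6\eta_m$.

If $j\ge1$, the gaps of $k$ and $l$ at $v^{j-1}$ are at most $G+4\eta_{j-1}\le10\eta_{j-1}$. So $k,l\in A_{j-1}$, and this also holds when $j=0$. By (7), the coordinates $v^m_k$ and $v^m_l$ each have error at most $3\eta_j+\zeta$. Therefore
$$g^i_k(\pi(x))\le g^i_k(v^m)-g^i_l(v^m)+6\eta_j+2\zeta\le2g^i_k(v^m)+6\eta_m+2\zeta.\qquad∎$$

**Lemma 4.** *In every slot, $E\zeta\le\eta_*$.*

*Proof.* Fix $\ell<\ell^*$. Condition on the history at the activation of the level-$\ell$ hypercube containing $x$. Its slots are then determined. It contributes to $\zeta$ only if they all precede the current slot and $\eta:=\eta_{\ell+1}<1$, so assume this.

For $k\in A_\ell$, the number of labeled explorations is a sum of independent Bernoulli variables with total mean at least $D_\ell$. By the Chernoff bound, it is below $D_\ell/2$ with probability at most
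$$e^{-D_\ell/8}=e^{-h_\ell/\eta^2}\le\eta e^{-h_\ell}.$$
In that case the estimation error is at most one.

Otherwise, condition on which explorations of $k$ occurred and were labeled. The bias is at most $\eta/2$. For $r\ge0$, Hoeffding's inequality gives
$$P\big(|\bar r^\ell_k-\pi_k(x)|>\eta+r\big)\le2e^{-D_\ell(\eta/2+r)^2}\le2e^{-2h_\ell-D_\ell\eta r}.$$
The integral over $r\ge0$ is at most $\eta e^{-h_\ell}$.

Each pair $(\ell,k)$ thus contributes at most $2\eta_{\ell+1}e^{-h_\ell}\le\eta_*^2/(K\eta_\ell)$ in expectation. The sum over $k$ and $\ell<\ell^*$ is at most $\eta_*$. ∎

*Proof of Theorem 2.* Write $\epsilon=\epsilon_T$. If $\epsilon=1$, the bound is trivial. Otherwise $\Phi(\epsilon)=T$.

By Lemma 3, the conditional expected loss in a level-$m$ slot is at most $8\eta_m+2\zeta$. There are at most $(\eta_0/\eta_\ell)^\beta$ hypercubes of level $\ell<\ell^*$. By Lemma 1 and (4), each is used for at most
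$$1+63D_\ell\Lambda(\eta_\ell)/\eta_\ell\le1+63D_\ell\Lambda(\epsilon)/\epsilon$$
slots. Together with Lemma 4, this gives
$$R_i(T)\lesssim T\epsilon+\sum_{\ell<\ell^*}\eta_\ell^{1-\beta}+\frac{\Lambda(\epsilon)}{\epsilon}\sum_{\ell<\ell^*}h_\ell\,\eta_\ell^{-1-\beta}.$$
We have $\eta_\ell\ge2^{\ell^*-1-\ell}\epsilon$ and $h_\ell\lesssim\log K+\ell^*-\ell$. The last term is therefore at most a constant times
$$\Lambda(\epsilon)\epsilon^{-2-\beta}\log K\le T\epsilon\log K.$$
If $\beta>1$, the middle term is $\lesssim\epsilon^{1-\beta}\le T\epsilon$. If $\beta=1$, it equals $\ell^*\lesssim1+\log T$. Since $T\epsilon\ge1$, the result follows. ∎

## VI. Consequences for Distributed Stream Mining

We now evaluate the load for the unsupervised learners, missing labels and networks of [1]. The assumptions of Section III remain in force.

### A. Unsupervised learners

The *tropical convex hull* of the supervised cost vectors is the set of vectors of the form
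$$\Big(\min_{s\in\mathcal S}\,(a_s+c^s_k)\Big)_{k\in\mathcal F},\qquad a\in\mathbb R^{\mathcal S}.$$
Define
$$\delta=\max_u\ \max_k\ \min_{s\in\mathcal S}\ g^s_k(c^u).$$
At $v=c^u$, learner $u$ is indifferent among all functions. The inner minimum is the smallest loss at which a supervised learner can then test $k$.

**Theorem 3.** *With constants that may also depend on $M$, $K$ and the label probabilities,*
$$R^*(T)\asymp T^{\frac{\alpha+d}{2\alpha+d}}+\delta^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}}.$$
*Moreover, $\delta=0$ if and only if the cost vector of every unsupervised learner lies in the tropical convex hull of the supervised cost vectors.*

*Proof.* Let $p_{\min}=\min_{s\in\mathcal S}p_s$. We first show that
$$(\delta+\eta)/M\le\Lambda(\eta)\le K(\delta+\eta)/p_{\min}. \tag{8}$$
Each $k\in A(v,0)$ is optimal for some learner $u$. By (2), some $s\in\mathcal S$ has $g^s_k(v)\le\delta$. Setting $z^s_k=1/p_s$ proves the upper bound.

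For the lower bound, take $u$ and $k$ attaining $\delta$, and let $v=c^u$. Then $A(v,0)=\mathcal F$. Any feasible $z$ has $z^s_k\ge1/M$ for some $s\in\mathcal S$, and $g^s_k(v)\ge\delta$.

By (8), $\Phi(\eta)\asymp\eta^{-2-\beta}+\delta\eta^{-3-\beta}$ for $\eta\le1$. Hence
$$\epsilon_T\asymp T^{-1/(2+\beta)}+(\delta/T)^{1/(3+\beta)}.$$
Theorems 1 and 2 give the rate.

For the last statement, fix $u$ and put $a^*_s=\max_l(c^u_l-c^s_l)$. Then
$$\min_{s\in\mathcal S}g^s_k(c^u)=\min_{s\in\mathcal S}(a^*_s+c^s_k)-c^u_k.$$
If this vanishes for every $k$, then $c^u$ is in the hull. Conversely, any coefficients $a$ representing $c^u$ satisfy $a_s\ge a^*_s$. The displayed nonnegative quantity is then at most zero. Supervised learners contribute nothing to $\delta$, since $g^u_k(c^u)=0$. ∎

**Example 1.** Let $\alpha=d=1$, and take two supervised learners with costs $(0,0.4,0.2)$ and $(0.4,0,0.2)$. An unsupervised learner with costs $(0,0,0.2)$ lies in their hull, so $R^*(T)\asymp T^{2/3}$. If its third function becomes free, then $\delta=0.2$ and $R^*(T)\asymp T^{3/4}$.

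When $\delta>0$, the regret can be shifted between the two kinds of learners, at the following rate.

**Theorem 4.** *Fix a system with $\delta>0$, and let constants depend on the system. If every supervised learner has regret at most $W\ge1$ in every environment, then some unsupervised learner has worst-case regret*
$$\Omega\big(TW^{-\alpha/(2\alpha+d)}\big).$$
*For $T^{(\alpha+d)/(2\alpha+d)}\le W\le T$, there is an algorithm with regret $O(W)$ for every supervised learner and $O(TW^{-\alpha/(2\alpha+d)})$ for every unsupervised learner.*

*Proof.* Take $u$ and $k$ attaining $\delta$. Then $u$ is unsupervised, and $\{k\}$ is anchored at $c^u$ by $\{u\}$. Lemma 2(a) gives $N_k\le2MW/\delta$. Part (b) applies when $\theta$ is a sufficiently small constant times $W^{-1/(2+\beta)}$. This proves the lower bound.

For the upper bound, mark each slot in advance, independently with probability $W/T$. In unmarked slots, the supervised learners run Balanced Labeling among themselves with all $K$ functions. That subsystem has $\delta=0$. In marked slots, they select uniformly random functions. Each has regret $O(W)$.

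The unsupervised learners use a partition into $m^d$ equal hypercubes, where $m=\lceil W^{1/(2\alpha+d)}\rceil$. They exploit the sample means collected in marked slots by one fixed $s\in\mathcal S$.

At the $r$th visit to a hypercube, the number $N$ of labels for a given function is binomial with parameters $r-1$ and $\nu=p_sW/(KT)$. Thus $E[1/(N+1)]\le1/(r\nu)$, and the expected estimation error is $O(m^{-\alpha}+(r\nu)^{-1/2})$. Summing over functions and visits, and applying Cauchy–Schwarz over the hypercubes, bounds the regret by
$$O\Big(Tm^{-\alpha}+\sqrt{m^dT/\nu}\Big)=O\big(TW^{-\alpha/(2\alpha+d)}\big).\qquad∎$$

For $\alpha=d=1$, keeping the supervised learners at $T^{2/3}$ forces regret of order $T^{7/9}$ on an unsupervised learner. The exponent $3/4$ of CoS is the point at which the two regrets balance.

### B. Learners in a network and missing labels

In the network model of [1], the cost of calling a learner is the length of a lowest-cost path to it.

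**Corollary 1.** *Suppose that every learner owns a function, and that $c^i_k=\rho(i,j)$ for $k\in\mathcal F_j$, where $\rho$ is a metric.*

*(a) We have $\delta=2\max_u\min_{s\in\mathcal S}\rho(u,s)$. In particular, every fixed network with an unsupervised learner has $R^*(T)=\Theta(T^{(2\alpha+d)/(3\alpha+d)})$.*

*(b) Suppose that all distances equal $\rho_0$ and every learner owns $F\ge2$ functions. Let $S$ learners have label probability $p>0$, and let the rest be unsupervised. Then, uniformly in these parameters,*
$$\epsilon_T\asymp\min\Big\{1,\ T^{-\frac\alpha d}+\Big(\frac{FM}{pST}\Big)^{\frac{\alpha}{2\alpha+d}}+\Big(\frac{\rho_0F(M-S)}{pST}\Big)^{\frac{\alpha}{3\alpha+d}}\Big\}.$$

*Proof.* The triangle inequality gives $\max_l(c^u_l-c^s_l)=\rho(u,s)$. Hence, for $k\in\mathcal F_j$,
$$g^s_k(c^u)=\rho(u,s)+\rho(s,j)-\rho(u,j). \tag{9}$$
This is the extra length of a path from $u$ to $j$ that passes through $s$. It is at most $2\rho(u,s)$, with equality when $j=u$. This proves (a).

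For (b), put $\Lambda_0(\eta)=F(\eta M+\rho_0(M-S))/(pS)$. At $v=0$, every function is tied for its owner. Averaging the loads in (3) over the supervised learners gives $\Lambda\ge\Lambda_0$.

Conversely, (2) and (9) show that a function optimal for any learner is optimal for its owner. Assign each tied function to its owner if the owner is supervised. Otherwise divide it equally among the supervised learners, whose gaps for it are at most $2\rho_0$. This gives $\Lambda\le2\Lambda_0$. Substitution into Definition 1 proves (b). ∎

When all learners are supervised in (b), the minimax individual regret is
$$\min\Big\{T,\ (F/p)^{\frac{\alpha}{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}}\Big\},$$
up to factors of $\log K$. Compared with [1, Theorem 2], the linear factor $M$ disappears, and the dependence on $F/p$ becomes sublinear.

### C. Systems that grow with the horizon

The constants in Theorems 1 and 2 do not depend on $M$. They therefore also cover growing systems, in which every intermediate exponent occurs.

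**Example 2.** Fix $\sigma\in(0,1)$, and let $K=2$ and $T\ge2$. Take an unsupervised learner with costs $(0,0)$. For $j=1,\dots,\lceil\log_2T\rceil$, add a learner with costs $(0,2^{-j})$ and label probability $2^{-\sigma j}$. Let $\eta\in[1/T,1]$, and allow constants to depend on $\sigma$.

At $v=0$, the constraint for function 2 in (3) implies
$$1\le\lambda\sum_j\frac{2^{-\sigma j}}{2^{-j}+\eta}\lesssim\lambda\,\eta^{\sigma-1}.$$
Conversely, at any tie, some learner with $2^{-j}\ge\eta/2$ has both gaps at most $\eta$. If $v_2-v_1\ge\eta/2$, take the tied learner. Otherwise take one with $2^{-j}\in[\eta/2,\eta]$. Assigning both functions to this learner gives load $O(\eta^{1-\sigma})$.

Hence $\Lambda(\eta)\asymp\eta^{1-\sigma}$ on this range, and
$$R^*(T)\asymp T^{\,1-\frac{\alpha}{(2+\sigma)\alpha+d}}.$$

## VII. Conclusion

Under common contexts, with known smoothness, label probabilities and costs bounded away from one, the load $\Lambda$ determines the minimax individual regret up to logarithmic terms. For a fixed system whose learners may share estimates, the exponent of CoS can be improved exactly when the unsupervised cost vectors lie in the tropical convex hull of the supervised ones. In a metric network where every learner owns a function, a single unsupervised learner rules out this improvement.

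We have not determined whether the factors of $\log K$ are necessary. The minimax rate for differing context sequences, and for learners that cannot share sample means, is also outside our results.
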